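# Online Scoring with Contexts Drawn from a Convex Set: The Optimal Regret Is $(\frac12+o(1))\,d\ln d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh and Ramchandran estimate the delayed part of an agent's context by online gradient descent. For strongly convex losses, delay $\tau$ and horizon $T$, they obtain regret $O(\tau\log T)$. They compare their method with the sample mean on contexts drawn from a pentagon. We determine the optimal regret for quadratic loss when the contexts are drawn uniformly from an unknown convex body in the unit ball of $\mathbb R^d$. It equals $\max\{\tau,\min\{\ln T,\frac d2\ln d\}\}$ up to lower order terms, so it stays bounded as $T$ grows. The main step is a lower bound that is uniform in the dimension. The minimax squared error for the centroid, from $n$ samples, is $\frac1n\min\{1,d\,n^{-2/(d+1)}\}$ up to universal constants. We also find the optimal order of the regret for polytopes and for adversarial delays.

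## I. Introduction

Consider an examiner who must announce a candidate's score before the $d$ hand-graded marks have come back. Ghosh and Ramchandran [1] treat this as an online game. The system guesses the missing marks, pays a loss that increases with its error, and learns the true marks after a delay. Their contexts are sampled from a convex set. In one experiment the set is a pentagon, and gradient descent is tested against the average of the marks received so far.

Neither of these two methods takes advantage of the shape of the set. Yet every point in the convex hull of the past contexts belongs to it, and under uniform sampling this is useful information.

***Problem:*** *If the contexts are drawn uniformly from an unknown convex set, how far below $\tau\log T$ can the regret be pushed, and how many contexts are needed before convexity helps?*

### A. Related Work and Our Contribution

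For adversarial contexts, the regret under quadratic loss is of order $\log T$ without delay [3], and a fixed delay acts multiplicatively [2]. So the bound of [1] is essentially optimal in that case; see [5] for recent results on variable delays. For independent contexts, delay is known to act additively [4]. What remains is to estimate the centroid of a convex body.

The closest work concerns the volume of the body. Gayraud [6] and Baldin and Reiß [7] show that its minimax squared error is of order $n^{-(d+3)/(d+1)}$ in fixed dimension. The estimator of [7] conditions on the convex hull, and [8] extends this idea to other integrals. Our algorithm is a sequential version of it, and we claim neither that idea nor the exponent as new.

The lower bounds in [6], [7] have constants that depend on $d$, as do those for estimating the body itself [9], [10]. Bounds of that kind cannot determine the regret. The series $\sum_n n^{-(d+3)/(d+1)}$ converges, so the answer lies entirely in the dependence on $d$.

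In high dimension, Goyal and Rademacher [12] and Eldan [11] prove superpolynomial sample lower bounds for learning a body and for estimating its volume. We borrow Eldan's device of deleting a Poisson family of caps from a ball. We combine it with the van Trees argument [13] and an explicit inversion of the transform that takes the intensity of the caps to the probability of deletion. Our contributions are as follows.

- We determine the minimax risk for the centroid, with universal constants, for all $n$ and all $d\ge2$. The sample mean is optimal up to a constant factor until $n$ is about $d^{d/2}$ (Theorem 1).
- We determine the minimax regret under fixed delay, including its leading constant (Theorem 2).
- For polytopes with $k$ facets, we show that the regret is of order $1+\tau+\min\{\ln T,\ln k,d\ln d\}$ (Theorem 3).
- We determine the order of the regret under adversarial delay (Theorem 4).

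### B. System Model

Let $d\ge2$ and $a=(d+1)/2$, and let $B$ be the Euclidean unit ball of $\mathbb R^d$. A *body* is a compact convex subset of $B$ with nonempty interior. For a body $K$, write $\mu_K$ for the uniform distribution on it, $m=m(K)$ for its centroid, and $v=\int\|x-m\|^2d\mu_K$. Note that $\|m\|^2+v\le1$. The letters $c,C$ denote positive universal constants whose values may change.

The delayed contexts $z_1,z_2,\dots$, called $x_u^t$ in [1], are independent with law $\mu_K$. The body $K$ is unknown. As in the pentagon experiment of [1], the immediately observed part of the context carries no information about $z_t$, so we omit it. The theorems of [1] make no distributional assumption. Our lower bounds therefore apply to their setting, while our upper bounds need uniform sampling.

In round $t$ the system outputs an estimate $\hat z_t\in B$, possibly at random. The context $z_t$ is delivered at the end of round $t+\tau$, where $0\le\tau<T$. The regret is
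$$R(T)=\sum_{t=1}^T\|\hat z_t-z_t\|^2-\min_{y\in K}\sum_{t=1}^T\|y-z_t\|^2 .$$
As explained in [1], it controls the error of any separable Lipschitz score. The minimum has expectation $(T-1)v$, and $\hat z_t$ is independent of $z_t$. Hence
$$\mathbb E R(T)=v+\sum_{t=1}^T\mathbb E\|\hat z_t-m\|^2. \tag{1}$$
We study
$$V_d(T,\tau)=\inf_{\text{algorithms}}\sup_K\mathbb ER(T),\qquad r_n(d)=\inf_{\hat m}\sup_K\mathbb E\|\hat m(z_1,\dots,z_n)-m(K)\|^2 .$$

## II. Score Estimation with Fixed Delay

We first give an algorithm and then show that it is optimal. The proofs are in the Appendix.

### A. Online learning with a hull correction

The algorithm is gradient descent with one change. A context that falls in the hull of the earlier ones is replaced by the centroid of that hull.

> **Algorithm 1: Hull-Corrected Online Gradient Descent**
>
> 1. Set $\hat m_0=0$ and $P_0=\emptyset$.
> 2. When the $i$-th context $z_i$ is delivered:
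>    - If $P_{i-1}$ has nonempty interior and contains $z_i$, set $y_i=m(P_{i-1})$. Otherwise set $y_i=z_i$.
>    - Set $\hat m_i=\hat m_{i-1}-\frac1i(\hat m_{i-1}-y_i)$ and $P_i=\operatorname{conv}(z_1,\dots,z_i)$.
> 3. In each round, output the most recent $\hat m_i$.

**Lemma 1.** *For every body $K$ and every $n\ge1$,*
$$\mathbb E\|\hat m_n-m\|^2\le\tfrac1n\min\{v,\ Cd\,n^{-1/a}\}.$$

### B. A lower bound from random cuts

The sample mean is efficient for densities with a small linear tilt. Uniform densities cannot be tilted, but a random body can imitate a tilt if we cut off slightly more caps on one side than on the other. The caps must be so small that a given cap rarely contains two samples.

There is an obstacle. In high dimension, caps of depth $h$ mostly remove points within distance about $h/d$ of the sphere, whereas we need a tilt throughout a shell of thickness about $h$. We obtain it by combining caps of different depths with weights of both signs. This costs a factor $C^d$, which is harmless because the sample size enters through $n^{-1/a}$.

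For $0<h\le\frac12$, let $S_h=\{x\in B:\|x\|^2>1-h\}$. Consider the open half-spaces
$$H(u,y)=\{x:\langle x,u\rangle>\sqrt{1-h+hy}\},\qquad u\in\mathbb S^{d-1},\ y\in[0,1].$$
Give them the measure $\nu_h=h^{1-a}\sigma(du)\,dy$, where $\sigma$ is the uniform probability measure on the sphere. Throughout, $A=2^{19d}$.

**Lemma 2.** *(i) Each such half-space has $\mu_B(H)\le dh^a$, and $\int 1_H(x)\,\nu_h(dH)\le 1_{S_h}(x)$ for $x\in B$.*

*(ii) There is a vector-valued weight $w_h$ with $\|w_h(H)\|\le A$ such that*
$$\int 1_H(x)\,w_h(H)\,\nu_h(dH)=\phi_h(x)\,x\qquad(x\in B).$$
*Here $0\le\phi_h\le1_{S_h}$, and $\phi_h(x)\ge(1-\frac1{2d})\|x\|$ on $S_{h/2}$.*

*The random body.* Fix a body $K_0=-K_0$ containing $B/\sqrt2$, and a set $J$ of positive integers. Independently for each $j\in J$, draw $\theta_j\in B$ with density $\pi(\theta)\propto(1-\|\theta\|^2)^2$. Then draw a Poisson process of half-spaces with intensity
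$$\frac1{Aj^2}\Big(1-\frac{\langle\theta_j,w_h(H)\rangle}{A}\Big)\nu_h(dH),\qquad h=2^{-j}. \tag{2}$$
Let $K$ be $K_0$ with all these half-spaces removed. It is a body, because it is closed, convex and contains $B/\sqrt2$.

**Lemma 3.** *Let $j\in J$ and $h=2^{-j}$. Put $q=\mu_{K_0}(S_h)$ and $G=\int\phi_h(x)\|x\|^2d\mu_{K_0}$. Suppose that*
$$G\ge q/8,\qquad nq\ge A^6j^4,\qquad nh^a\le A^{-5}.$$
*Then every estimator based on $n$ samples from the random body satisfies*
$$\mathbb E\|\hat m-m(K)\|^2\ge(1-4^{-d})\,G/n .$$

**Theorem 1.** *(a) There are universal constants $c_0,C_0>0$ with the following property. For each $d\ge2$ there is one random body $K$ such that, for all $n\ge C_0^d$ and all estimators,*
$$\mathbb E\|\hat m-m(K)\|^2\ \ge\ \frac d{d+6}\cdot\frac{1-\exp(-c_0\,d\,n^{-2/(d+1)})}{n}.$$
*(b) For all $d\ge2$ and $n\ge1$,*
$$\frac cn\min\{1,d\,n^{-2/(d+1)}\}\le r_n(d)\le\frac Cn\min\{1,d\,n^{-2/(d+1)}\}.$$

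*Remark 1.* For $C_0^d\le n\le(\varepsilon d)^{(d+1)/2}$, part (a) gives $r_n(d)\ge(1-6/d-e^{-c_0/\varepsilon})/n$. The sample mean has risk at most $1/n$ for every distribution on $B$. So for large $d$ and small $\varepsilon$, convexity and uniformity do not even improve the leading constant in this range.

### C. The optimal regret

The random body in Theorem 1(a) does not depend on $n$, so its lower bounds can be added over the rounds. Put
$$\Lambda=\min\Big\{\ln T,\ \frac d2\ln d\Big\},\qquad \Delta=1+\frac{\Lambda}{\ln(2+\Lambda)} .$$

**Theorem 2.** *For all $d\ge2$ and $0\le\tau<T$,*
$$\big|V_d(T,\tau)-\max\{\tau,\Lambda\}\big|\le C\Delta .$$
*Algorithm 1 attains the upper bound. In particular, for all $T\ge d^{d/2}$,*
$$V_d(T,\tau)=\max\Big\{\tau,\ \frac d2\ln d\Big\}+O(d).$$

*Remark 2.* We have not optimized the universal constants, and those in our lower bound are extreme. The coefficient $\frac12$ is an asymptotic statement and not a numerical prediction for small $d$.

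### D. Contexts drawn from a polytope

Let $V_{d,k}(T,\tau)$ be the minimax regret when $K$ is known to be a polytope with at most $k$ facets. The pentagon has $d=2$ and $k=5$.

**Theorem 3.** *Let $k\ge2d$ and $M=\min\{\ln T,\ln k,d\ln d\}$. Then*
$$c\,(1+\tau+M)\le V_{d,k}(T,\tau)\le C\,(1+\tau+M).$$

## III. Score Estimation with Adversarial Delay

Now let $z_t$ be delivered at the end of round $t+\tau_t$. The adversary chooses the delays before the contexts are drawn. Following [1], we measure them by $\sum_t(\tau_t+1)$. Let $V_d^{\rm adv}(T,D)$ be the minimax regret when this sum is at most $D$, where $T\le D\le T(T+1)/2$. Algorithm 1 now numbers the contexts in order of delivery, breaking ties by round. It needs to know neither $T$ nor $D$.

**Theorem 4.** *We have*
$$\max\{\sqrt{2(D-T)},\,\Lambda\}-C\Delta\ \le\ V_d^{\rm adv}(T,D)\ \le\ \sqrt{2(D-T)}+\Lambda+C\Delta .$$

Thus, once $D\ge2T$, the order $\sqrt D$ stated in [1] cannot be improved even for quadratic loss and uniform contexts.

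## IV. Comparison with the Sample Mean

The two methods compared in [1] can be analyzed exactly in our model. By (1), the sample mean started at $0$ has expected regret
$$v+(\tau+1)\|m\|^2+v\sum_{n=1}^{T-\tau-1}\frac1n .$$
This depends on the distribution only through its mean and variance. With independent draws, a pentagon is therefore no worse for the sample mean than any other law with the same two moments.

Delayed gradient descent started at $0$, with deterministic steps and no projection or influence term, outputs $\sum_{i\le n}\lambda_iz_i$ for deterministic weights $\lambda_i$. Its risk is
$$\Big(1-\sum_i\lambda_i\Big)^2\|m\|^2+v\sum_i\lambda_i^2\ \ge\ \frac{v\|m\|^2}{v+n\|m\|^2}.$$
So for fixed $\tau$ and any fixed body with $m\ne0$, both methods have expected regret at least $(1-o(1))\,v\ln T$. That of Algorithm 1 stays bounded.

## V. Conclusion and Future Work

For uniform contexts on a convex set, the regret $O(\tau\log T)$ improves to $\max\{\tau,\Lambda\}$ and, up to lower order terms, no further. We have not determined the term of order $d$ in Theorem 2, nor the leading constant for polytopes. Our results concern quadratic loss and place no limit on computation. A natural next problem is to let the observed and delayed parts be jointly uniform on a convex body, and to compete with the best influence function.

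## APPENDIX

### A. Proof of Lemma 1

Given the earlier contexts, $y_i$ is obtained from $z_i$ by averaging over $P_{i-1}$. Its conditional mean is therefore $m$, and its conditional variance is at most $v$. It is constant on the event $z_i\in P_{i-1}$, so this variance is also at most $4\mu_K(K\setminus P_{i-1})$. Write $\delta_i=\mathbb E\mu_K(K\setminus P_i)$. Since $\hat m_n=\frac1n\sum_{i\le n}y_i$, orthogonality of martingale differences gives
$$\mathbb E\|\hat m_n-m\|^2\le n^{-2}\sum_{i\le n}\min\{v,4\delta_{i-1}\}. \tag{3}$$

We bound $\delta_n$ by the classical method of [17], keeping track of $d$. Groemer's theorem [15] states that ellipsoids maximize $\delta_n$ among convex bodies, so we may take $K=B$.

Let $\|x\|^2=1-h$. Consider the ellipsoid centered at $x$ with radial semi-axis $h/4$ and all other semi-axes $\sqrt{h/2}$. It lies in $B$ and has mass $p=\frac12(h/2)^a$.

Wendel's theorem [16] concerns $i\ge1$ independent points from a density symmetric about $x$. It states that their hull misses $x$ with probability $\mathbb P(\mathrm{Bin}(i-1,\frac12)\le d-1)$. This is at most $\mathbb P(\mathrm{Bin}(i,\frac12)\le d)\le2^d(3/4)^i$, and the last bound also covers $i=0$. Averaging over the number of samples in the ellipsoid gives
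$$\mathbb P(x\notin P_n)\le2^de^{-np/4}.$$

Put $h=sn^{-1/a}$. For $s\ge32$ we have $np/4=(s/2)^a/8\ge s4^{d-1}/16\ge sd/8$, so the probability is at most $e^{-s/8}$. Under $\mu_B$, the variable $h$ has density $\frac d2(1-h)^{d/2-1}\le\frac d2$. Integrating gives $\delta_n\le17d\,n^{-1/a}$.

Hence $\delta_{i-1}\le34d\,i^{-1/a}$ for all $i\ge1$. Insert this in (3) and use $\sum_{i\le n}i^{-1/a}\le3n^{1-1/a}$. ∎

### B. Proof of Lemma 2

Under $\sigma$, the coordinate $u_1$ has density proportional to $(1-t^2)^{(d-3)/2}$. Hence, for $0\le t\le1$,
$$\int u_1 1\{u_1>t\}\,d\sigma=\gamma(1-t^2)^{a-1},\qquad \gamma=\tfrac12\int|u_1|\,d\sigma\in\Big[\frac1{2d},\frac12\Big]. \tag{4}$$

(i) The set $H\cap B$ lies in a cylinder of height $h$ and radius $\sqrt h$. The ball contains a double cone of radius 1 and total height 2. Comparing volumes gives $\mu_B(H)\le dh^a$.

If $x\in H\cap B$, then $x\in S_h$ and $\langle x/\|x\|,u\rangle>\sqrt{1-h}$. By (4), the latter event has $\sigma$-probability at most $\gamma h^{a-1}/\sqrt{1-h}\le h^{a-1}$.

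(ii) Let $\chi$ be the distribution function of the Beta$(a,4d+1)$ law. This law has mean at most $1/5$ and variance at most $1/(25d)$. Chebyshev's inequality gives $\chi(\frac12)\ge1-\frac1{2d}$.

Write $\mathrm{Be}$ for the beta function. For integers $0\le i\le5d$,
$$\frac1{\mathrm{Be}(a,i+1)}=\frac{a(a+1)\cdots(a+i)}{i!}\le d\binom{d+i}{i}\le2^{7d}.$$
Expanding the Beta density gives
$$\chi(\xi)=\frac1{\mathrm{Be}(a,4d+1)}\sum_{i=0}^{4d}\binom{4d}i\frac{(-1)^i\xi^{a+i}}{a+i}.$$
The polynomial $(1-h+h\xi)^{\lceil d/2\rceil}$ has nonnegative coefficients with sum 1. Therefore
$$Q(\xi):=(1-h+h\xi)^{\lceil d/2\rceil}\chi(\xi)=\sum_{i=0}^{5d}\alpha_i\xi^{a+i},\qquad\sum_i|\alpha_i|\le2^{11d}.$$
Set $W(y)=\sum_i\alpha_iy^i/\mathrm{Be}(a,i+1)$. Then $|W|\le2^{18d}$ on $[0,1]$, and
$$\int_0^\xi(\xi-y)^{a-1}W(y)\,dy=Q(\xi).$$
Define $w_h(H(u,y))=uW(y)/\gamma$. Its norm is at most $2d\cdot2^{18d}\le A$.

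The integral in (ii) vanishes outside $S_h$. Let $\|x\|^2=1-h+h\xi$ with $0<\xi\le1$. By (4) and rotational symmetry,
$$\int u\,1_{H(u,y)}(x)\,\sigma(du)=\gamma h^{a-1}(\xi-y)_+^{a-1}\|x\|^{-d}x .$$
The integral in (ii) therefore equals $Q(\xi)\|x\|^{-d}x$. Thus $\phi_h(x)=\chi(\xi)$ for even $d$, and $\phi_h(x)=\chi(\xi)\|x\|$ for odd $d$. Since $\xi>\frac12$ on $S_{h/2}$, the stated bounds follow. ∎

### C. Proof of Lemma 3

Write $\nu,w,\phi,\theta$ for $\nu_h,w_h,\phi_h,\theta_j$. By projecting, we may assume $\hat m\in B$. For a realization of $K$, put
$$p_H=\mu_K(H),\qquad q_K=\mu_K(S_h),\qquad e_H=\frac{1_H-p_H}{1-p_H}.$$
Since $B/\sqrt2\subseteq K\subseteq K_0\subseteq B$, Lemma 2(i) gives
$$p_H\le\bar p:=Ah^a\le\frac1{nA^4},\qquad q_K\le2^{d/2}q. \tag{5}$$
The density of $\mu_{K\setminus H}$ with respect to $\mu_K$ is $1-e_H$. Define
$$L_H=\prod_{i=1}^n(1-e_H(z_i)),\qquad Z=\int(1-L_H)\,w\,d\nu,\qquad\psi(x)=\int e_H(x)\,w\,d\nu .$$
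Given $K$ and $\theta$, each $L_H$ has mean 1, so $Z$ has mean 0.

*Step 1: an information inequality.* Let $\Xi$ be a Poisson process with finite intensity $\rho_\theta\nu$, where $\rho_\theta$ is bounded and affine in $\theta$. For bounded measurable $F$,
$$\nabla_\theta\mathbb E_\theta F(\Xi)=\int\mathbb E_\theta[F(\Xi\cup\{H\})-F(\Xi)]\,\nabla_\theta\rho_\theta(H)\,\nu(dH).$$
This standard formula [14] follows by differentiating the series $e^{-\int\rho_\theta d\nu}\sum_l\frac1{l!}\int F\,d(\rho_\theta\nu)^{\otimes l}$ term by term.

In (2) we have $\nabla_\theta\rho_\theta=-\beta w$ with $\beta=A^{-2}j^{-2}$. Apply the formula at scale $j$ to each coordinate of $\int\hat m\,d\mu_K^{\otimes n}-m(K)$, and average over the other scales. Removing $H$ decreases the first term by $\mathbb E[\hat m(1-L_H)\mid K]$. It decreases $m(K)$ by $\int xe_H\,d\mu_K$. Since $Z$ is conditionally centered,
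$$\operatorname{div}_\theta\mathbb E_\theta[\hat m-m(K)]=\beta\,\mathbb E_\theta\langle\hat m-m(K),Z\rangle-\beta\,\mathbb E_\theta\!\int\langle x,\psi\rangle\,d\mu_K .$$
Integrate against $\pi$, which vanishes on the boundary of $B$. Integration by parts gives
$$U:=\mathbb E\int\langle x,\psi\rangle\,d\mu_K=\mathbb E\big\langle\hat m-m(K),\ Z+\beta^{-1}\nabla\ln\pi(\theta)\big\rangle .$$
The vectors $Z$ and $\nabla\ln\pi(\theta)$ are orthogonal in $L^2$. A direct calculation gives $\mathbb E\|\nabla\ln\pi\|^2=2d(d+4)\le A$. By Cauchy–Schwarz,
$$\mathbb E\|\hat m-m(K)\|^2\ge\frac{U^2}{\mathbb E\|Z\|^2+A^5j^4}. \tag{6}$$

*Step 2: reduction to one sample.* Let
$$\Gamma_{HH'}=\int e_He_{H'}\,d\mu_K=\frac{\mu_K(H\cap H')-p_Hp_{H'}}{(1-p_H)(1-p_{H'})}.$$
By independence of the samples,
$$\mathbb E[\|Z\|^2\mid K]=\iint\big((1+\Gamma_{HH'})^n-1\big)\langle w(H),w(H')\rangle\,d\nu\,d\nu .$$
By (5), $|\Gamma|\le2\bar p\le1/n$. Hence
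$$|(1+\Gamma)^n-1-n\Gamma|\le n^2\Gamma^2\le2n^2\bar p\,|\Gamma|.$$
Lemma 2(i) gives $\iint\mu_K(H\cap H')\,d\nu\,d\nu\le q_K$ and $\int p_H\,d\nu\le q_K$. Therefore $\iint|\Gamma|\,d\nu\,d\nu\le4q_K$. The term $n\Gamma$ contributes exactly $n\int\|\psi\|^2d\mu_K$. It follows that
$$\mathbb E[\|Z\|^2\mid K]\le n\Big(\int\|\psi\|^2d\mu_K+8A^{-2}q_K\Big). \tag{7}$$

*Step 3: identifying $\psi$.* Let $b(x)=\phi(x)x$ and $\bar b=\int b\,d\mu_K$, so that $\|\bar b\|\le q_K$. Write $e_H=(1_H-p_H)(1+\frac{p_H}{1-p_H})$. Lemma 2 then gives
$$\psi=b-\bar b+\zeta,\qquad\|\zeta(x)\|\le2\bar pA\,(1_{S_h}(x)+q_K).$$
In particular, $\|\zeta\|\le1$ and $\int\|\zeta\|\,d\mu_K\le4A^{-3}q_K$.

Put $G_K=\int\phi\|x\|^2d\mu_K$. Using $\phi^2\le\phi$ and $\|b-\bar b\|\le2$, we get
$$\int\|\psi\|^2d\mu_K\le G_K+20A^{-3}q_K,\qquad\int\langle x,\psi\rangle\,d\mu_K\ge G_K-(\|m(K)\|+4A^{-3})\,q_K. \tag{8}$$

*Step 4: averaging over $K$.* By (2) and Lemma 2(i), each point of $K_0$ is removed with probability at most $\sum_{i\ge1}2/(Ai^2)\le4/A$. Hence $\mathbb EG_K\ge(1-4/A)G$, and $\epsilon=1-\mu_{K_0}(K)$ satisfies $\mathbb E\epsilon\le4/A$.

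We also have $1-\epsilon\ge2^{-d/2}$ and $m(K_0)=0$. These give
$$\|m(K)\|\le2^{d/2}\epsilon,\qquad G_K\le(1+2^{d/2}\epsilon)G.$$
Combine these bounds with (5), (7), (8) and $G\le q$. With $\eta=12\cdot2^d/A$, we obtain
$$U\ge G-\eta q,\qquad\mathbb E\|Z\|^2\le n(G+\eta q).$$
The hypotheses give $A^5j^4\le n\eta q$ and $q\le8G$. So the right side of (6) is at least
$$\frac{(1-8\eta)^2}{1+16\eta}\cdot\frac Gn\ge(1-32\eta)\frac Gn\ge(1-4^{-d})\frac Gn .\qquad∎$$

### D. Proof of Theorem 1

(a) Take $K_0=B$, $J=\{1,2,\dots\}$ and $C_0=2^{1140}$, so that $C_0^d=A^{60}$. Given $n\ge A^{60}$, let $j$ be the least integer for which $h=2^{-j}$ satisfies $nh^a\le A^{-5}$. Then $j\ge1$. Since $A^{5/a}\le2^{190}$, we have
$$h\ge2^{-191}n^{-1/a}.$$

Here $q=q(h)=1-(1-h)^{d/2}\ge h$, so $nq\ge2^{-191}n^{1/3}$. Also $A^6\le n^{1/10}$ and $j\le2\log_2n$. As $\log_2n\ge2280$, it follows that $nq\ge A^6j^4$.

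The average of $\|x\|^3$ over an outer shell is at least its average $d/(d+3)$ over $B$. Lemma 2(ii) therefore gives
$$G\ge\frac{2d-1}{2d+6}\,q(h/2).$$
The function $q(\cdot)$ is concave, so $q(h/2)\ge q/2$ and $G\ge q/8$. Thus Lemma 3 applies. Finally,
$$q(h/2)\ge1-e^{-dh/4},\qquad(1-4^{-d})\frac{2d-1}{2d+6}\ge\frac d{d+6}.$$
This proves (a) with $c_0=2^{-193}$.

(b) The upper bound is Lemma 1. For $n\ge C_0^d$, the lower bound follows from (a).

For smaller $n$ we use monotonicity in the dimension. Let $K'$ be a body in dimension $d'<d$. Take its product
$$K=\sqrt{1-\varepsilon^2}\,K'\times\Sigma \tag{9}$$
with a fixed simplex $\Sigma$ in the $\varepsilon$-ball of $\mathbb R^{d-d'}$. Samples from $K$ can be simulated from samples from $K'$. An estimate of $m(K)$ yields an estimate of $m(K')$, with the squared error multiplied by at most $(1-\varepsilon^2)^{-1}$. Letting $\varepsilon\to0$ shows that $r_n(d)$ is nondecreasing in $d$. By (1), so is $V_d(T,\tau)$.

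If $C_0^2\le n<C_0^d$, apply (a) in dimension $d'=\lfloor\log_{C_0}n\rfloor$. There $n^{-2/(d'+1)}\ge C_0^{-2}$, so $r_n(d)\ge c/n$. If $n<C_0^2$, then $r_n(d)\ge r_{C_0^2}(2)\ge c$. ∎

### E. Proof of Theorem 2

*Upper bound.* Let $g(n)$ be the bound in Lemma 1. Clearly $\sum_{n<T}g(n)\le v(1+\ln T)$. Splitting the sum at $d^a$ also gives
$$\sum_{n\ge1}g(n)\le v(1+a\ln d)+Cd\sum_{n>d^a}n^{-1-1/a}\le v\,\frac d2\ln d+Cd .$$
When $\Lambda=\frac d2\ln d$, we have $d\le C\Delta$. So in both cases
$$\sum_{n<T}g(n)\le v\Lambda+C\Delta. \tag{10}$$
By (1), the expected regret is at most $\tau\|m\|^2+v\Lambda+C\Delta$. Now use $\|m\|^2+v\le1$.

*Lower bound.* Let $K$ be a tiny simplex near $e_1$ or near $-e_1$, with equal probability. The first $\tau+1$ estimates use no data. Shrinking the simplices gives $V_d(T,\tau)\ge\tau+1$.

We may therefore assume that $\tau<\Lambda$ and that $\Lambda$ exceeds a large constant. Then $T-\tau-1\ge T/2$. Let $d'\le d$ be the largest integer with $N:=(d')^{d'/2}\le T/2$, and put $a'=(d'+1)/2$. By maximality, $0\le\Lambda-\ln N\le C\ln d'$. In particular, $d'\le C\Delta$.

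By monotonicity in the dimension, (1) and Theorem 1(a),
$$V_d(T,\tau)\ge\frac{d'}{d'+6}\sum_{C_0^{d'}\le n\le N}\frac{1-\exp(-c_0d'n^{-1/a'})}n .$$
The sum of $1/n$ over this range is at least $\ln N-d'\ln C_0$. Since $e^{-x}\le1/x$, the exponential terms contribute at most
$$\frac1{c_0d'}\sum_{n\le N}n^{1/a'-1}\le\frac{a'N^{1/a'}}{c_0d'}\le\frac{a'}{c_0}.$$
Hence $V_d(T,\tau)\ge\ln N-Cd'\ge\Lambda-C\Delta$. ∎

### F. Proof of Theorem 3

*Upper bound.* By Theorem 2, it suffices to attain $C(\tau+\ln k)$. Use the sample mean while the number $n$ of delivered contexts is at most $k^6$. These rounds cost at most $C(\tau+\ln k)$.

Afterwards we use a minimum volume estimator, as in [10]. Among polytopes in $B$ with at most $k$ facets that contain the sample, choose $\hat P$ with volume within a factor $1+1/n$ of the infimum. Output $m(\hat P)$.

Let $\epsilon=\mu_K(K\setminus\hat P)$. Since $K$ is one of the candidates, the total variation distance between $\mu_K$ and $\mu_{\hat P}$ is at most $\epsilon+1/n$. Their centroids differ by at most twice this amount.

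We use the following bound from [18]. Suppose a class of sets has at most $\Pi$ traces on any $2n$ points. Then the probability that some member of mass greater than $s$ misses all $n$ samples is at most $2\Pi\,2^{-sn/2}$. For complements of intersections of $k$ half-spaces, $\Pi\le(2n+1)^{(d+1)k}$. Hence $\mathbb E\epsilon^2\le Ck^4(\ln n)^2/n^2$. The sum of these bounds over $n>k^6$ is at most $C$.

*Lower bound.* The bound $\tau+1$ was proved above using simplices. For the term $M$, we first construct a random polytope in any sufficiently large dimension $d$.

Let $\delta=1/(4d)$. Take a symmetric $\delta$-net $\mathcal N$ of the sphere with at most $2(12d)^d$ points, and set
$$K_0=\{x:\langle x,u\rangle\le1-\delta\ \text{ for all }u\in\mathcal N\}.$$
Then $(1-\delta)B\subseteq K_0\subseteq B$, so $\mu_B(K_0)\ge3/4$.

Use a single scale $J=\{j\}$, with $h=2^{-j}\in[4/d,8/d)$. We have $\mu_{K_0}(S_{h/2})\ge1-\frac43e^{-1}>\frac12$. Thus $q\ge\frac12$ and, by Lemma 2(ii), $G\ge\frac14$. For large $d$, Lemma 3 gives risk at least $1/(5n)$ whenever $A^7\le n\le d^{d/4}$.

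The expected number of cuts is at most $2h^{1-a}/A\le d^d$. By Markov's inequality, $K$ has at most $d^{3d}$ facets with probability at least $1-d^{-d}$. Condition on this event. Squared errors are at most 4, so in the same range of $n$ the risk remains at least
$$\frac1{5n}-4d^{-d}\ge\frac1{10n}.$$
These bounds sum to at least $c\,d\ln d$.

For general $d,k,T$, we may assume that $M$ is large and $\tau<M$, so that $T-\tau-1\ge T/2$. Let $d'\le d$ be the largest integer with $(d')^{3d'}\le\frac12\min\{T,k\}$. Then $d'\ln d'\ge cM$. Use the construction in dimension $d'$ and embed it by (9). The product has at most $k/2+d\le k$ facets, and (1) gives regret at least $cM$. ∎

### G. Proof of Theorem 4

Suppose $\ell$ contexts are outstanding at the start of some round. Their delays are at least $1,2,\dots,\ell$, so $\ell(\ell+1)/2\le D-T$. From now on, let $\ell$ be the largest integer satisfying this inequality. Then $\ell<T$ and $\ell\le\sqrt{2(D-T)}<\ell+2$.

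The schedule is independent of the contexts, so Lemma 1 applies to them in order of delivery. Each of the first $\ell+1$ rounds contributes at most 1 to the sum in (1). In a later round $t$, at least $t-1-\ell$ contexts are available. Since $g$ is nonincreasing, (10) gives the upper bound.

For the lower bound, take $\tau_t=\max\{\ell+1-t,0\}$. This schedule is admissible and leaves the first $\ell+1$ rounds without data. The two tiny simplices of Appendix E then force regret $\ell+1$ in the limit. The schedule without delay is also admissible, and it forces regret at least $\Lambda-C\Delta$ by Theorem 2. ∎
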